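# A Short Correctness Proof for the Deterministic Automata of the (F,G)-fragment of LTL

Claude

*Autonomous unpublished manuscript*

**Abstract.** Křetínský and Esparza translate every LTL formula whose only temporal operators are **F** and **G** directly into a deterministic Muller automaton. We give a short, self-contained proof that this automaton, with its original acceptance condition, recognizes exactly the models of the formula. Beyond the routine invariant of the transition function, the proof consists of one recursive definition and one structural induction, which yields both soundness and completeness. It needs no stabilization lemma and no separate argument that the promises made by the acceptance condition are kept. The generalized Rabin and Rabin translations of the fragment follow with their original asymptotic size bounds.

## 1 Introduction

Reactive synthesis and the analysis of Markov decision processes often start by turning a formula of linear temporal logic (LTL) into a deterministic $\omega$-automaton. The classical route uses Safra's determinization [Saf88]. Křetínský and Esparza [KE12] showed how to bypass it for the fragment with the operators **F** and **G**. A state of their automaton holds the current letter and the obligation that is still open. The acceptance condition guesses a set of temporal subformulae, the *promises*, which may be used to discharge the obligation and to justify one another. Their main theorem [KE12, Theorem 8] says that this automaton is correct.

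Several ways of proving such results are known. The first starts from the subformulae that are true in the limit. The original proof does so, using recurring sets of subformulae for completeness and a descent through broken promises for soundness. The approach was extended to full LTL in [EK14]. Its simplest form known to us is the Master Theorem of Esparza, Křetínský and Sickert [EKS18]. There one shows that truth values stabilize along the word, that correct promises may be substituted into formulae, that promises passing a test are correct, and that the correct promises pass the test. A second way goes through alternating automata and builds their accepting runs explicitly [BBKS13]. A third rewrites formulae into a normal form, either for fairness properties [LSFZ16, MS17] or for full LTL [ERS24]. These later works construct different automata, and most of them cover larger logics.

We ask how much of this reasoning the theorem of [KE12] requires, and show that the four steps of the first approach can be replaced by a single induction. Two choices make this possible. We cut the word where the *run* enters its set of recurring states for good, without asking when any formula stabilizes. And we define the right promises from the *acceptance condition*, by reading its implications as a recursive definition, without asking which formulae are true. One chain of implications then proves soundness. For the recursively defined promises the same chain is reversible, which proves completeness.

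The automaton, its acceptance conditions, the invariant in Proposition 7 and the consequences in Sections 5 and 6 are due to [KE12]. The well-foundedness of the subformula order is also what prevents circular promises in [KE12, EKS18]. It is a classical observation that, far enough along a word, truth in this fragment depends only on the current letter and the set of recurring letters. This underlies the small-model theorem of Sistla and Clarke [SC85]; see [BLW13, Proposition 3.8] for a version for two-variable logic. Our induction has the familiar form of a truth lemma, and our recursion is a bottom-up labelling as in [CES86]. The contribution is the proof obtained by combining these ideas. It relies on no cited result.

## 2 Linear Temporal Logic

Let $Ap$ be a finite set of atomic propositions and $\Sigma=2^{Ap}$. For a word $w=w[0]w[1]\cdots\in\Sigma^\omega$, let $w_n=w[n]w[n+1]\cdots$.

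**Definition 1 (Syntax).** *The* (**F**,**G**)*-fragment is generated by*
$$\varphi ::= a\mid\neg a\mid\varphi\wedge\varphi\mid\varphi\vee\varphi\mid\mathbf F\varphi\mid\mathbf G\varphi\qquad(a\in Ap).$$

The construction also uses the constants $\mathbf{tt},\mathbf{ff}$ and the next operator $\mathbf X$.

**Definition 2 (Semantics).** *On a word $w$, the literals $a$ and $\neg a$ are evaluated in the letter $w[0]$. Constants and Boolean connectives have their usual meaning, and*
$$
\begin{aligned}
w\models\mathbf F\psi&\iff \exists m\ge0:\ w_m\models\psi,\\
w\models\mathbf G\psi&\iff \forall m\ge0:\ w_m\models\psi,\\
w\models\mathbf X\psi&\iff w_1\models\psi.
\end{aligned}
$$

The *unfolding* $\mathfrak U$ fixes literals and constants, commutes with $\wedge$ and $\vee$, and satisfies
$$\mathfrak U(\mathbf F\psi)=\mathfrak U(\psi)\vee\mathbf{XF}\psi,\qquad \mathfrak U(\mathbf G\psi)=\mathfrak U(\psi)\wedge\mathbf{XG}\psi.$$
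These rules only split off the case $m=0$ of a quantifier, so $\mathfrak U(\psi)$ and $\psi$ have the same models.

## 3 Deterministic Automaton for the (F,G)-fragment

Fix a formula $\varphi$ of the fragment. Let $\mathbb T$ be the set of its subformulae of the form $\mathbf F\psi$ or $\mathbf G\psi$.

An *expression* is a combination, by $\wedge$ and $\vee$, of constants, literals, and formulae $\theta$ and $\mathbf X\theta$ with $\theta\in\mathbb T$. Every subformula of $\varphi$ is an expression. An *obligation* is such a combination of constants, literals and formulae $\mathbf X\theta$ only. Let $\mathrm{states}(\varphi)$ be the finite set of obligations up to propositional equivalence, each $\mathbf X\theta$ being treated as a variable.

For an obligation $\chi$ and a letter $\alpha$, obtain $\chi^\alpha$ by replacing each literal of the combination by its truth value in $\alpha$, and each $\mathbf X\theta$ by $\theta$. Nothing is replaced inside $\theta$.

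**Definition 3 (Automaton [KE12]).** *The automaton $\mathcal A(\varphi)$ has the states $Q=\{i\}\cup(\mathrm{states}(\varphi)\times\Sigma)$, the initial state $i$, and the transitions*
$$\delta(i,\beta)=(\mathfrak U(\varphi),\beta),\qquad \delta((\chi,\alpha),\beta)=(\mathfrak U(\chi^\alpha),\beta).$$

The map $\chi\mapsto\mathfrak U(\chi^\alpha)$ is a substitution, so it respects propositional equivalence and we may work with representatives. The run on $w$ has the form
$$i\ (\chi_0,w[0])\ (\chi_1,w[1])\ \cdots$$

## 4 Muller Acceptance Condition

Let $I\subseteq\mathbb T$ be a set of promises, $\alpha$ a letter and $\xi$ an expression. We write $I\models_\alpha\xi$ if the Boolean combination $\xi$ evaluates to true when

- literals take their values in $\alpha$, and
- both $\theta$ and $\mathbf X\theta$ are true exactly if $\theta\in I$.

This evaluation never looks inside a temporal operator.

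In [KE12], the temporal formulae that are not promised are left unassigned and the result must be a tautology. Since they occur positively, this is the same as assigning them false. For an obligation $\chi$, our $I\models_\alpha\chi$ is written there as $\mathbf XI\models_\alpha\chi$.

**Definition 4 (Muller acceptance [KE12]).** *A set $M\subseteq Q$ is* accepting for $I\subseteq\mathbb T$ *if*

1. *$I\models_\alpha\chi$ for all $(\chi,\alpha)\in M$;*
2. *if $\mathbf F\psi\in I$, then $I\models_\alpha\psi$ for some $(\chi,\alpha)\in M$;*
3. *if $\mathbf G\psi\in I$, then $I\models_\alpha\psi$ for all $(\chi,\alpha)\in M$.*

*A word is accepted if the set of states that its run visits infinitely often is accepting for some $I$.*

Given $M$, we turn conditions 2 and 3 into equivalences and use them to define the *canonical promises* $J\subseteq\mathbb T$:
$$
\begin{aligned}
\mathbf F\psi\in J&\iff J\models_\alpha\psi\ \text{ for some }(\chi,\alpha)\in M,\\
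\mathbf G\psi\in J&\iff J\models_\alpha\psi\ \text{ for all }(\chi,\alpha)\in M.
\end{aligned}\tag{$*$}
$$
The right-hand sides consult $J$ only on subformulae of $\psi$, so $(*)$ is a definition by recursion on the length of formulae. By construction, $J$ satisfies conditions 2 and 3.

*Example 5.* Take $\varphi=\mathbf{GF}(a\wedge\mathbf Fb)$, an example from [KE12]. Every reachable obligation equals
$$\big((a\wedge(b\vee\mathbf{XF}b))\vee\mathbf{XF}(a\wedge\mathbf Fb)\big)\wedge\mathbf X\varphi .$$
On $(\{a\}\{b\})^\omega$, the recursion puts $\mathbf Fb$ into $J$ because of the letter $\{b\}$, then $\mathbf F(a\wedge\mathbf Fb)$ because of $\{a\}$, and then $\varphi$. The obligation evaluates to true. On $(\{a\}\emptyset)^\omega$, it leaves out these three formulae in turn, and the obligation evaluates to false.

### 4.1 Correctness

**Theorem 6.** *For every formula $\varphi$ of the* (**F**,**G**)*-fragment, $\mathcal A(\varphi)$ with the condition of Definition 4 accepts exactly the words that satisfy $\varphi$.*

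Fix a word $w$ and its run. Let $M$ be the set of states visited infinitely often, and let $J$ be given by $(*)$. As $Q$ is finite, there is $N$ such that $(\chi_n,w[n])\in M$ for all $n\ge N$. Since every state of $M$ recurs,
$$M=\{(\chi_m,w[m])\mid m\ge n\}\qquad\text{for every }n\ge N.\tag{$**$}$$
Thus, from $N$ on, quantifying over $M$ is the same as quantifying over the future.

**Proposition 7 (Local correctness).** *For every $n$, we have $w\models\varphi$ iff $w_n\models\chi_n$.*

*Proof.* Unfolding preserves models, which settles $n=0$. A literal holds on $w_n$ iff it is true in $w[n]$, and $\mathbf X\theta$ holds on $w_n$ iff $\theta$ holds on $w_{n+1}$. Hence $w_n\models\chi_n$ iff $w_{n+1}\models\chi_n^{w[n]}$, and the unfolding of the latter formula is $\chi_{n+1}$. □

**Lemma 8 (Truth lemma).** *Let $I$ satisfy conditions 2 and 3 for $M$. For every expression $\xi$ and every $n\ge N$,*
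$$I\models_{w[n]}\xi\quad\Longrightarrow\quad w_n\models\xi .$$
*For $I=J$, the two sides are equivalent.*

*Proof.* We use structural induction on $\xi$, for all $n\ge N$ at once. The two sides agree on constants and literals, and treat $\wedge$ and $\vee$ alike. On both sides, the statement for $\mathbf X\theta$ at $n$ is the statement for $\theta$ at $n+1$. For $\xi=\mathbf F\psi$, the left side says $\mathbf F\psi\in I$, and
$$
\begin{aligned}
\mathbf F\psi\in I
&\ \Longrightarrow\ I\models_\alpha\psi\ \text{ for some }(\chi,\alpha)\in M&&\text{by condition 2}\\
&\iff I\models_{w[m]}\psi\ \text{ for some }m\ge n&&\text{by }(**)\\
&\ \Longrightarrow\ w_m\models\psi\ \text{ for some }m\ge n&&\text{by induction}\\
&\iff w_n\models\mathbf F\psi .
\end{aligned}
$$
For $I=J$, the first implication reverses by $(*)$ and the second by induction. For $\xi=\mathbf G\psi$, replace "some" by "all" and condition 2 by condition 3. □

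*Proof of Theorem 6.*

*Completeness.* Let $w\models\varphi$. For every $n\ge N$, Proposition 7 gives $w_n\models\chi_n$, so $J\models_{w[n]}\chi_n$ by Lemma 8. By $(**)$, this is condition 1 for $J$. Hence $M$ is accepting for $J$.

*Soundness.* Let $M$ be accepting for $I$. Condition 1 gives $I\models_{w[N]}\chi_N$. Then $w_N\models\chi_N$ by Lemma 8, and $w\models\varphi$ by Proposition 7. □

The proof also shows that, to decide acceptance of a run, it suffices to try one set of promises on one state.

**Corollary 9.** *Let $M$ be the set of states visited infinitely often by a run of $\mathcal A(\varphi)$, and let $(\chi,\alpha)$ be any state in $M$. The run is accepting iff $J\models_\alpha\chi$, where $J$ is given by $(*)$.*

*Proof.* By $(**)$, the state is $(\chi_n,w[n])$ for some $n\ge N$. By Lemma 8 and Proposition 7, $J\models_{w[n]}\chi_n$ iff $w\models\varphi$. Now apply Theorem 6. □

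## 5 Generalized Rabin and Rabin Conditions

The other two translations of [KE12] follow from Theorem 6 as they do there. We include the arguments to keep the paper self-contained.

A run satisfies a *pair* $(B,C)$ of sets of states if it visits $B$ finitely often and $C$ infinitely often. A *Rabin condition* is a disjunction of pairs. A *generalized Rabin condition* is a positive Boolean combination of pairs. For $I\subseteq\mathbb T$ and $\mathbf F\psi\in I$, put
$$B_I=\Big\{(\chi,\alpha)\ \Big|\ I\not\models_\alpha\chi\wedge\bigwedge_{\mathbf G\eta\in I}\eta\Big\},\qquad C_{I,\psi}=\{(\chi,\alpha)\mid I\models_\alpha\psi\}.$$

**Proposition 10.** *With the generalized Rabin condition*
$$\bigvee_{I\subseteq\mathbb T}\Big((B_I,Q)\wedge\bigwedge_{\mathbf F\psi\in I}(\emptyset,C_{I,\psi})\Big),$$
*the automaton $\mathcal A(\varphi)$ recognizes the models of $\varphi$.*

*Proof.* Conditions 1 and 3 say that $M$ avoids $B_I$. Condition 2 says that $M$ meets every $C_{I,\psi}$. Apply Theorem 6. □

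**Proposition 11.** *Let $k_I$ be the number of $\mathbf F$-formulae in $I$, or $1$ if there are none. The models of $\varphi$ are recognized by a deterministic Rabin automaton with at most $2^{|\mathbb T|}$ pairs, whose state space consists of $\prod_{I\subseteq\mathbb T}k_I$ copies of the reachable part of $Q$.*

*Proof.* For each $I$, list the sets $C_{I,\psi}$ as $C_I^0,\dots,C_I^{k_I-1}$, taking the single set $Q$ if there are none. Add a counter $c_I$ modulo $k_I$, initially $0$, which advances whenever a transition is taken from a state $q\in C_I^{c_I}$. It advances infinitely often iff every listed set is visited infinitely often. The disjunct for $I$ therefore becomes the single pair
$$\big(\{(q,c)\mid q\in B_I\},\ \{(q,c)\mid q\in C_I^{c_I}\}\big),$$
where $c$ is the vector of counters. □

## 6 Complexity

Let $\ell$ be the length of $\varphi$, so that $|\mathbb T|\le\ell$. Assume that $Ap$ is fixed or contains only propositions occurring in $\varphi$.

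Every reachable obligation is $\mathfrak U(\varphi)$ or the unfolding of a positive Boolean function over $\mathbb T$. The Muller and generalized Rabin automata thus have at most
$$1+\big(1+2^{2^{|\mathbb T|}}\big)\cdot2^{|Ap|}\in2^{\mathcal O(2^\ell)}$$
reachable states. The counters multiply this by at most $\ell^{2^\ell}$. The Rabin automaton therefore has $2^{\mathcal O(2^\ell\log\ell)}$ states and at most $2^\ell$ pairs. These are the bounds of [KE12].

## 7 Comparison and Evaluation

The closest proofs are the original one and that of the Master Theorem. All three use a form of Proposition 7, and Table 1 lists what each needs beyond it. Part of the work in [EKS18] is due to operators outside our fragment. We therefore compare the steps that remain when that proof is restricted to **F** and **G**, rather than the lengths of the texts.

**Table 1.** Steps needed beyond local correctness.

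| Task | [KE12] | [EKS18] | This paper |
|---|---|---|---|
| Control the limit behaviour of formulae | recurring sets for each state and formula (Prop. 10) | stabilization (Lemma 5.3) | not needed; only $(**)$ is used |
| Find promises that pass the test | take those true in the limit and verify the test (Prop. 10) | take those true in the limit and verify the test (Sect. 5.4) | $J$ passes by definition |
| Show that promises passing the test are kept | descent through subformulae (Lemma 11) | argument along the subformula order (Sect. 5.4) | no separate step |
| Relate evaluation under promises to truth | within Props. 10, 12 and Lemma 11 | structural inductions (Lemma 5.8) | Lemma 8 |

The saving comes from the form of the induction hypothesis. The earlier proofs show that a promise holds *eventually*, so each promise comes with its own threshold, and the thresholds must be reconciled before promises are used together. In Lemma 8, one position $N$ is fixed in advance and serves every formula and every set of promises. Keeping a promise and using it then become cases of the same induction.

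Stabilization is now a consequence. Taking $\xi=\theta\in\mathbb T$ in Lemma 8 gives $J=\{\theta\in\mathbb T\mid w_n\models\theta\}$ for all $n\ge N$. So $J$ turns out to be the set of promises that [KE12] defines semantically.

## 8 Conclusions

We have proved the correctness theorem of [KE12] for the whole (**F**,**G**)-fragment, leaving the automaton and its acceptance condition unchanged. The argument rests on $(**)$: on the tail of a run, the quantifiers of the acceptance condition are those of **F** and **G**. It does not cover the until operator, whose truth also depends on the order of the recurring letters, and so it does not replace the Master Theorem for full LTL.
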